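\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\introb}{\texttt{IntRob}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\len}{len}

\title{Tight Guarantees on Robustness to Causal Interventions\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interventional robustness of a decision rule is its largest probability of failure when some mechanisms of a causal Bayesian network may be replaced. Wang, Lyle and Kwiatkowska bound this quantity from above in one pass over an ordered arithmetic circuit, but their bound can be $1$ when the truth is exponentially small. Known approximation schemes are accurate, but take polynomial time of degree exponential in the width of the network. We give a deterministic algorithm that computes upper and lower bounds within a factor $1+\varepsilon$ of each other, up to any inverse-polynomial additive term, and needs no ordering constraints. On $n$ variables with bounded domains and bounded pathwidth it takes $n(\log n/\varepsilon)^{O(1)}$ operations. For fixed $\varepsilon$, it takes $n^{1+o(1)}$ operations on any tree decomposition of bounded width and Strahler number $o(\log n)$. Under the exponential time hypothesis, this range cannot be extended and the additive term cannot be removed. The analysis rests on a new bound on the sensitivity of a Bayesian network to simultaneous changes in all of its parameters.
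\end{abstract}

\section{Introduction}

A decision rule is often used in an environment that differs from the one it was designed for. If the environment is described by a causal Bayesian network, we can name the mechanisms that might change and ask how likely the rule is to fail under the worst such change. Wang, Lyle and Kwiatkowska \cite{WLK} call this probability the \emph{interventional robustness}, written $\introb$. Their main result (Theorem 2 of \cite{WLK}) is that one pass over a suitably ordered arithmetic circuit gives a number $B_U\ge\introb$.

That theorem does not limit the size of $B_U-\introb$, so a rule that fails to be certified may still be very safe. One can turn to an approximation scheme instead, but at a high price. If the bags of a tree decomposition have up to $D$ instantiations, the known schemes take time $N^{O(D)}$ on inputs of length $N$, even at constant accuracy. We ask when accuracy is compatible with a running time close to linear.

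We make three contributions. First, our main result (Theorem~\ref{thm:main}) computes an intervention, its failure probability $B_L$, and a bound $B_U$ such that
\[
B_L\le \introb\le B_U=(1+\varepsilon)B_L+\varepsilon\delta .
\]
For fixed $D$, the number of operations is
\[
n\cdot\Big(2+\frac{\ln(n/\delta)}{s}\Big)^{O(s)}\cdot\varepsilon^{-O(1)},
\]
where $n$ is the number of variables and $s$ is the Strahler number of the decomposition. This parameter measures branching: it is $1$ for a path and is always $O(\log n)$. Second, the algorithm is justified by a sensitivity theorem (Theorem~\ref{thm:sens}). At bounded pathwidth, it says that relative errors in all $n$ mechanisms accumulate by a factor polylogarithmic in $n$. Third, we prove lower bounds (Theorem~\ref{thm:hard}) showing that $s=o(\log n)$ is the exact range in which almost-linear time is possible for every fixed $D$, assuming the exponential time hypothesis.

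\subsubsection*{Related Work}

Wijk, Wang and Kwiatkowska \cite{WWK} extend the circuit bound to credal networks. They show that it solves a relaxation in which every mechanism may observe all earlier variables. This explains where the bound loses, but does not limit the loss.

Interventional robustness is a form of strategy selection in a limited memory influence diagram. The strongest accuracy guarantees we know of are the fully polynomial approximation schemes of de Campos \cite{dC} for MAP, and of Mau\'a, de Campos and Zaffalon for credal networks \cite{MCZ11} and influence diagrams \cite{MCZjair,MCZuai}. They propagate lists of potentials and keep one potential in each cell of a grid. Since errors are added up over all bags, the grid has relative mesh of order $\varepsilon/n$ in each of up to $D$ coordinates. The possibility of gaining speed by allowing additive error is raised in \cite{MCZjair}. We take the idea of pruned lists from this work. Our contribution is to show that a far coarser grid suffices when the lists are merged in a balanced order.

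Sensitivity bounds for one parameter of a Bayesian network are given by Chan and Darwiche \cite{CD}. Our sensitivity theorem is closer to the \emph{coin theorems} of Brody and Verbin \cite{BV} and Steinberger \cite{St} (see also \cite{SVW}). These show that a read-once branching program of constant width cannot detect a bias much smaller than an inverse power of $\log n$. We borrow their strategy of fixing variables until the program narrows. One of our lemmas is a variant of bounds for regular programs \cite{BRRY,LPV}. Those results concern nearly uniform bits read in one direction. We need arbitrary distributions, causal influence in both directions along the decomposition, and branching. To obtain these we induct on rank in place of width, and prove a moment inequality that can be composed along a tree.

\section{Background and Notation}

Let $\V$ be a set of $n\ge2$ discrete variables, each with at least two values. A causal Bayesian network (BN) consists of a directed acyclic graph on $\V$ and a conditional probability table (CPT) for each variable given its parents. A variable together with its parents is a \emph{family}. We fix a topological order $\prec$.

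\subsubsection*{Decision Rules and Interventions}

As in \cite{WLK}, the decision rule is part of the network. It is either one deterministic variable or, if it is given by a Boolean circuit, one deterministic variable per gate. Failure is described by \emph{evidence} $\ev$, an instantiation of some of the variables.

A \emph{parametric} intervention on $\W\subseteq\V$ replaces the CPTs of $\W$ by arbitrary ones. A \emph{structural} intervention first gives these variables new parents, specified by a context function that preserves acyclicity. The structural interventions for a given context function are exactly the parametric interventions on the modified graph. We treat both cases together by letting families and $\prec$ refer to the modified graph.

\subsubsection*{Tree Decompositions}

A \emph{tree decomposition} is a rooted tree whose nodes carry sets of variables, called bags. Every family lies in some bag, and the bags containing any one variable form a connected subtree. Its \emph{bag size} $D$ is the largest number of instantiations of a bag, so $D=2^{w+1}$ for binary variables and width $w$. We assume, as usual, that there are $O(n)$ nodes. For fixed $D$, such a decomposition yields an arithmetic circuit of size $O(n)$.

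\begin{definition}[Strahler Number]
The empty tree has \underline{Strahler number} $0$. A nonempty rooted tree has Strahler number at most $s\ge1$ if it has a path starting at the root, called a \underline{spine}, such that each subtree hanging from the spine has Strahler number at most $s-1$.
\end{definition}

A tree with Strahler number $s$ has at least $2^{s-1}$ leaves. Optimal spines are found in one bottom-up pass, by continuing each spine into a child of largest Strahler number. Path decompositions have $s=1$.

\section{The Tight Certification Problem}

Write $p_f(\ev)$ for the probability of $\ev$ under the intervention $f$, so that $\introb=\max_f p_f(\ev)$. This probability is affine in each row of each CPT. Hence the maximum is attained by deterministic CPTs on $\W$.

\begin{definition}[Certificate]
For $\varepsilon,\delta\in(0,1]$, an \underline{$(\varepsilon,\delta)$-certificate} is an intervention $f$, together with $B_L=p_f(\ev)$ and $B_U=(1+\varepsilon)B_L+\varepsilon\delta$, such that $B_L\le\introb\le B_U$.
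\end{definition}

The gap $B_U-B_L$ is at most $2\varepsilon\max(\introb,\delta)$. A certificate therefore has small relative error for all probabilities above $\delta$, and small additive error always.

We first determine what can be hoped for. The exponential time hypothesis (ETH) states that 3-SAT cannot be solved in time $O(2^{c v})$ on $v$ variables, for some $c>0$ \cite{IPZ}. Let $N$ be the length of the input in bits.

\begin{theorem}\label{thm:hard}
Assume ETH. There is $c>0$ such that, for every $\sigma\in(0,1]$ and every sufficiently large power of two $D$, no algorithm does any of the following on decompositions of bag size at most $D$:
\begin{enumerate}
\item[(a)] distinguish $\introb\ge0.99$ from $\introb\le0.01$ in time $O(N^{c\sigma D})$, when $s\le\sigma\log_2 n$;
\item[(b)] approximate $\introb$ within a factor $2$ in time $O(N^{cD})$, when $s=1$;
\item[(c)] approximate $\introb$ within additive error $\varepsilon$ in time $O((N/\varepsilon)^{cD})$, when $s=1$.
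\end{enumerate}
This holds even if all variables are binary and the variables in $\W$ have no parents.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. On these instances the ordering constraints of \cite{WLK} are vacuous. If the exponent of $n$ is to be independent of $D$, part (a) forces us to restrict branching and part (b) forces us to allow an additive term. Part (c) shows that the exponent of $1/\varepsilon$ must then grow with $D$. We now show that these concessions are enough.

\section{Tight Verification of Intervention Robustness}

Our algorithm merges pieces of the network in rounds. For each piece it keeps a short list of the ways in which that piece can behave under intervention.

\subsection{Kernels}

A \emph{fragment} is a nonempty set $B\subseteq\V$. Its \emph{inputs} are the variables outside $B$ with a child in $B$. Its \emph{outputs} are the variables in $B$ with a child outside $B$, together with an extra binary \emph{flag} $Z_B$. Flags come after all variables in $\prec$. The inputs and the outputs other than the flag form the \emph{boundary} of $B$.

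\begin{definition}[Kernel]
Let $B$ have outputs $Y_1\prec\dots\prec Y_o=Z_B$. A \underline{kernel} on $B$ gives a distribution $q(y\mid x)$ of the outputs for each instantiation $x$ of the inputs, such that each marginal $q(y_{\le i}\mid x)$ depends only on the inputs that precede $Y_i$.
\end{definition}

The kernels on $B$ form a convex set containing the uniform table. By the chain rule, each kernel factorizes as
\begin{equation}\label{eq:chain}
q(y\mid x)=\prod_{i=1}^{o}c_i(y_i\mid y_{<i},x_{\prec Y_i}),\qquad c_i=\frac{q(y_{\le i}\mid x)}{q(y_{<i}\mid x)},
\end{equation}
where a row of $c_i$ is chosen arbitrarily if its denominator vanishes. A choice $f$ of CPTs for $B\cap\W$ induces a kernel $q_B^f$: hold the inputs fixed, sample $B$ in the order $\prec$, and set $Z_B=1$ exactly when the sample agrees with $\ev$ on $B$.

Suppose $B$ is partitioned into $B_1,\dots,B_m$, with kernels $q_1,\dots,q_m$. Each input of $B_j$ is an input of $B$ or an output of another part. So, with the inputs of $B$ held fixed, the factors \eqref{eq:chain} define a BN ordered by $\prec$, with joint distribution $\prod_j q_j$. Set $Z_B=\bigwedge_j Z_{B_j}$ and take the marginal on the outputs of $B$. The result is a kernel on $B$, the \emph{composition} of the $q_j$. By the distributive law, composition is associative, is linear in each $q_j$, and takes the kernels $q^f_{B_j}$ to $q^f_B$. For $B=\V$, we call the probability of $Z_{\V}=1$ the \emph{value} of $q_1,\dots,q_m$. The kernels induced by $f$ have value $p_f(\ev)$.

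\subsection{Layouts}

\begin{definition}[Layout]
A \underline{$D$-layout} is a rooted ordered tree of fragments with root $\V$, in which the children $B_1,\dots,B_m$ of each internal node partition that node and satisfy:
\begin{enumerate}
\item[(L1)] for all $a\le b$, the boundary of $B_a\cup\dots\cup B_b$ has at most $D^2$ instantiations;
\item[(L2)] for all $t<m$, the set of variables that lie both in the family of a member of $B_1\cup\dots\cup B_t$ and in the family of a member of $B_{t+1}\cup\dots\cup B_m$ has at most $D$ instantiations.
\end{enumerate}
\end{definition}

The order of the children need not agree with $\prec$. By (L1), a kernel on any node has at most $2D^2$ entries. A $D$-layout remains one if we replace two adjacent sibling leaves by their union, or delete a leaf that is an only child.

\begin{proposition}\label{prop:layout}
A tree decomposition of bag size $D$ and Strahler number $s$ yields, in $nD^{O(1)}$ operations, a $D$-layout of height at most $s$ whose leaves are single variables.
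\end{proposition}

The proof is in Appendix~\ref{app:layout}.

\subsection{Sensitivity}

Call kernels $q,q'$ \emph{$(\eta,\tau)$-close} if, in every entry, $q+\tau\le(1+\eta)(q'+\tau)$ and $q'+\tau\le(1+\eta)(q+\tau)$. For a sufficiently large absolute constant $c_0$, put
\begin{equation}\label{eq:gamma}
\Gamma=\Big[\,2^D\Big(2+\frac{\ln(n/\delta)}{s}\Big)\Big]^{c_0Ds}.
\end{equation}

\begin{theorem}\label{thm:sens}
Let $\eta,\tau>0$ and $\delta\in(0,1]$. Give each leaf $B$ of a $D$-layout of height at most $s$ two $(\eta,\tau)$-close kernels $q_B,q'_B$. Then the values $P$ of $(q_B)$ and $P'$ of $(q'_B)$ satisfy
\[
\Big|\ln\frac{P+\delta}{P'+\delta}\Big|\le\Gamma\eta+\frac{4nD^2\tau}{\delta}.
\]
\end{theorem}

For example, take two BNs on one graph whose CPT entries agree within a factor $1+\eta$. Letting $\tau\to0$ bounds the left side by $\Gamma\eta$. Comparing the joint distributions term by term gives only $n\eta$, whereas $\Gamma$ is polylogarithmic in $n/\delta$ when $D$ and $s$ are fixed.

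The proof is in Appendix~\ref{app:sens}. It writes an entry of a composed kernel as the mean of a Boolean function of independent variables, one for each child. By (L2), this function has low rank across every cut. We show that such a function responds only weakly to changes in the distributions of its arguments.

\subsection{Upper and Lower Bounds on Intervention Robustness}

Set
\[
R=s\lceil\log_2 n\rceil,\qquad \eta=\frac{\varepsilon}{4R\Gamma},\qquad \tau=\frac{\varepsilon\delta}{16RnD^2};
\]
we may decrease $\eta$ and $\tau$ by a bounded factor to make them powers of two. For each entry $q$ of a kernel, write $q+\tau=2^a(1+b)$ with $a$ an integer and $0\le b<1$, and record $(a,\lfloor b/\eta\rfloor)$. These records form the \emph{signature} of the kernel. Kernels with the same signature are $(\eta,\tau)$-close.

\begin{algorithm}[ht]
\caption{Tight Bounding}\label{alg:main}
Build the layout of Proposition~\ref{prop:layout}\;
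For each leaf $\{V\}$, list the kernels of all deterministic CPTs if $V\in\W$, and of the given CPT otherwise\;
\For{$h=s-1,\dots,0$}{
  \For{round $=1,\dots,\lceil\log_2 n\rceil$}{
    At every internal node of depth $h$, group the children into adjacent pairs, leaving at most one unpaired\;
    Replace each pair by its union, and list all compositions of one kernel from each of the two lists\;
    In each new list, keep one kernel of each signature that occurs\;
  }
  At every internal node of depth $h$, delete the only child and inherit its list\;
}
Let $B_L$ be the largest value in the list of $\V$, and recover its intervention $f$ by back pointers\;
\Return $f$, $B_L$ and $B_U=(1+\varepsilon)B_L+\varepsilon\delta$\;
\end{algorithm}

Algorithm~\ref{alg:main} uses signatures only to decide what to discard. Every kernel it stores is the exact kernel of an intervention on its fragment.

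\begin{theorem}[Main Theorem]\label{thm:main}
For every parametric or structural intervention set, every tree decomposition of bag size $D$ and Strahler number $s$, and all $\varepsilon,\delta\in(0,1]$, Algorithm~\ref{alg:main} returns an $(\varepsilon,\delta)$-certificate. It uses
\[
n\,(\Gamma/\varepsilon)^{O(D^2)}
= n\,\Big[\,2^D\Big(2+\frac{\ln(n/\delta)}{s}\Big)\Big]^{O(D^3s)}\varepsilon^{-O(D^2)}
\]
arithmetic operations, where the implied constants are absolute. In particular, for fixed $D$ and $\delta\ge n^{-O(1)}$, the number of operations is
\begin{enumerate}
\item[(a)] $n(\log n/\varepsilon)^{O(1)}$ if $s=O(1)$, as for path decompositions;
\item[(b)] $n^{1+o(1)}\varepsilon^{-O(1)}$ if $s=o(\log n)$;
\item[(c)] $(n/\varepsilon)^{O(1)}$ in all cases.
\end{enumerate}
The number of bit operations is $N(\log N)^{O(1)}(\Gamma/\varepsilon)^{O(D^2)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In cases (a) and (b), the width no longer appears in the leading exponent of $n$. By Theorem~\ref{thm:hard}(a), the condition $s=o(\log n)$ cannot be relaxed to $s\le\sigma\log_2 n$ for any fixed $\sigma>0$, unless ETH fails. When $s=\Theta(\log n)$, the earlier schemes have a smaller exponent than ours, and Theorem~\ref{thm:hard} shows that their exponent $O(D)$ is optimal.

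\section{Case Study: Coordinated Gaming}

Two agents see independent fair bits $X_1,X_2$ and submit reports $W_1,W_2$. The report $W_i$ is intervenable and has $X_i$ as its only parent. The agents defeat an audit if $W_1\oplus W_2=X_1\wedge X_2$. This is the CHSH game \cite{CHSH}. The four winning conditions sum to $0=1$ modulo $2$, and constant reports meet three of them, so the best success probability is $3/4$.

Take $g$ independent copies, and let $\ev$ say that every audit is defeated. Then $\introb=(3/4)^g$, and there is a path decomposition with $D=32$.

On a circuit that respects a topological order, the bound of \cite{WLK} equals the optimum obtained when every intervenable variable may observe all earlier variables \cite[Theorem 3]{WWK}. In each copy, the later report then observes both bits and the other report, and can always win. So that bound is $1$ for every topological order. Algorithm~\ref{alg:main} returns a bound of at most $(1+\varepsilon)(3/4)^g+\varepsilon\delta$.

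\section{Conclusions}

Interventional robustness can be certified to any fixed accuracy in almost-linear time on decompositions of bounded bag size and sublogarithmic Strahler number. Under ETH this condition on the Strahler number is sharp. The result is asymptotic: our constants grow quickly with $D$, and we do not claim that the algorithm is faster than the one-pass bound in practice. It remains open to close the gap between $\varepsilon^{-O(D^2)}$ and $\varepsilon^{-\Omega(D)}$, and to treat networks that have small circuits but large width.

\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We reduce from positive 1-in-3 SAT: given $m$ triples of Boolean variables $x_1,\dots,x_v$, with $v\le3m$, decide whether some assignment makes exactly one member of each triple true. By sparsification \cite{IPZ} and the standard linear-size reduction from 3-SAT \cite{Sch}, ETH gives $c_1>0$ such that this problem has no $O(2^{c_1m})$ algorithm.

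Our gadget selects a random constraint, as in \cite{PD}, and tests it with the function $t(1-t)$, as in \cite{dC}. We pack many triples into each constraint, which trades bag size against the gap.

\paragraph{Packing.} Let $d=D/32$. Divide the triples into $d$ groups of at most $g=\lceil m/d\rceil$ each. Give the triples in each group the weights $1,4,4^2,\dots$. Let $b_j$ be the total weight of group $j$, and let $a_{ij}$ be the total weight of the occurrences of $x_i$ in it. There are no carries in base $4$, so $x$ is a solution exactly when $\sum_i a_{ij}x_i=b_j$ for all $j$. With $Q=2\cdot4^g$, we have $\sum_i a_{ij}=3b_j\le Q/2$.

\paragraph{The gadget.} The intervenable variables are roots $X_1,\dots,X_v$. A further $\log_2d$ fair bits encode a uniform group index $G$. Given $G=j$, put $\alpha_i=a_{ij}/Q$ for $i\ge1$ and $\alpha_0=1-\sum_{i\ge1}\alpha_i\ge1/2$. Let $Y_0=1$ with probability $(1/2-b_j/Q)/\alpha_0\in[0,1]$. Let $Y_i$ copy $X_i$ with probability $\alpha_i/(\alpha_0+\dots+\alpha_i)$, and copy $Y_{i-1}$ otherwise. By induction along the chain,
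\[
\Pr(Y_v=1\mid G=j,x)=\frac12+\frac{\sum_i a_{ij}x_i-b_j}{Q}.
\]
Add a second chain $Y'_0,\dots,Y'_v$ that uses the same $G$ and $X_i$, with independent randomness. Then
\[
\Pr(Y_v\ne Y'_v\mid x)=\frac12-\frac{2}{dQ^2}\sum_{j=1}^d\Big(\sum_i a_{ij}x_i-b_j\Big)^2.
\]
Put $\beta=1/(dQ^2)$. The output $O$ is $1$ if $Y_v\ne Y'_v$, and otherwise is $1$ with probability $\beta$. The maximum $u$ of $\Pr(O=1)$ over interventions satisfies
\begin{equation}\label{eq:gap}
u=\tfrac12+\tfrac\beta2\ \text{ if there is a solution},\qquad u\le\tfrac12-\beta\ \text{ otherwise}.
\end{equation}
The bags $\{G,X_i,Y_{i-1},Y_i,Y'_{i-1},Y'_i\}$, followed by the root bag $\{Y_v,Y'_v,O\}$, form a path decomposition of bag size $32d=D$. The decision rule plays no part and can be taken constant.

\paragraph{Amplification.} For (c), use the gadget with $\varepsilon=\beta/2$.

For (b), take $2/\beta$ disjoint copies, with the evidence that all outputs are $1$. Then $s=1$ and $\introb=u^{2/\beta}$. The two cases of \eqref{eq:gap} differ by a factor of at least $(1+2\beta)^{2/\beta}\ge5$.

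For (a), we amplify in the manner of \cite{Val}. Feed $3^h$ disjoint copies into a complete ternary tree of majority gates, with the evidence that the top gate is $1$. The three inputs of a gate are independent and separately controlled, and majority is monotone. So $\introb$ is the $h$-th iterate at $u$ of the increasing function $\phi$ given by
\[
\phi(\tfrac12+z)=\tfrac12+\tfrac32z-2z^3 .
\]
While $|z|\le1/4$, each iteration multiplies $|z|$ by at least $11/8$. A constant number of further iterations brings $|z|$ above $0.49$. Thus $h=O(\log(1/\beta))$ gives the required gap. Use one bag for each gate and its three inputs, and hang the paths of the gadgets from the bottom gates. This decomposition has Strahler number at most $h+1$. Finally, add $2^{\lceil1/\sigma\rceil(h+1)}$ isolated variables, in singleton bags on a path above the root. Now $s\le\sigma\log_2n$.

\paragraph{Running time.} We have $1/\beta\le64d\cdot2^{4m/d}$. Hence there is an absolute constant $C$ with the following property for fixed $d$ and $\sigma$. In (a), both $N$ and the construction time are at most $2^{Cm/(\sigma d)}\,\mathrm{poly}(m)$. In (b) and (c) they are at most $2^{Cm/d}\,\mathrm{poly}(m)$, and so is $N/\varepsilon$ in (c). Any of the three algorithms would therefore solve positive 1-in-3 SAT in time
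\[
\big(2^{Cm/(\sigma d)}+2^{32cCm}\big)\,\mathrm{poly}(m).
\]
For $c=c_1/(64C)$ and $d\ge2C/(\sigma c_1)$, this contradicts the choice of $c_1$. \qed

\section{Proof of Proposition \ref{prop:layout}}\label{app:layout}

Assign each variable to a \emph{home} node whose bag contains its family. Identify a subtree with the set of variables whose homes it contains. Given a subtree with spine $t_1,t_2,\dots$, where $t_1$ is its root, list its children in the layout as follows. For $i=1,2,\dots$, list each variable with home $t_i$ as a singleton, and then each subtree hanging from $t_i$ that contains a home. Say that these children are \emph{attached} at $t_i$. Recurse on the hanging subtrees. Their Strahler numbers are smaller, so the height is at most $s$. Each node of the decomposition is on one spine, which gives the time bound.

If a variable lies in two families, it lies in every bag on the path between the two corresponding homes. For (L2), let $B_t$ be attached at $t_i$. Every path from a home in $B_1\cup\dots\cup B_t$ to a home in a later child passes through $t_i$. So the shared variables lie in the bag of $t_i$.

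For (L1), let $B_a$ and $B_b$ be attached at $t_i$ and $t_j$. A boundary variable of $B_a\cup\dots\cup B_b$ lies in the family of a member and in the family of a non-member. If the non-member is in a later child, the path between their homes passes through $t_j$. If it is in an earlier child or outside the current subtree, the path passes through $t_i$. So the boundary lies in the union of two bags. \qed

\section{Proof of Theorem \ref{thm:sens}}\label{app:sens}

\subsection{Definitions}

Let $\Phi$ be a function of independent finite-valued random variables $\xi_1,\dots,\xi_m$. Put
\[
M_t=\E[\Phi\mid\xi_1,\dots,\xi_t],\qquad \len(\Phi)=\sum_{t=1}^m\E|M_t-M_{t-1}|.
\]
If $|g_t|\le1$ for all $t$, then $\Cov(\Phi,g_t(\xi_t))=\E[(M_t-M_{t-1})g_t(\xi_t)]$ gives
\begin{equation}\label{eq:cov}
\sum_t|\Cov(\Phi,g_t(\xi_t))|\le\len(\Phi).
\end{equation}
For $1\le t<m$, view $\Phi$ as a real matrix with rows indexed by its first $t$ arguments and columns by the rest. The \emph{cut rank} of $\Phi$ is the largest rank of these matrices, or $0$ if $m\le1$. Fixing some arguments does not increase the cut rank.

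\subsection{Nearly Doubly Stochastic Chains}

\begin{lemma}\label{lem:chain}
Let $S_0,\dots,S_m$ be a Markov chain on $w$ states. Suppose its $t$-th transition matrix $T_t$ has column sums at most $1+\kappa_t$, where $\kappa_t\ge0$, and put $\kappa=\sum_t\kappa_t$. Let $h$ map the states to $[-1,1]$, and set $v_m=h$ and $v_{t-1}=T_tv_t$. If $\zeta>0$ and $\lambda\ge\max(1,\ln(1+1/\zeta))$, then
\[
\sum_t\E|v_t(S_t)-v_{t-1}(S_{t-1})|\le6w^3\lambda(1+\kappa)\big(\E|h(S_m)|+2\zeta\big).
\]
\end{lemma}

\begin{proof}
The left side is a seminorm in $h$, and $h=(h^++\zeta)-(h^-+\zeta)$. So it suffices to prove the bound $6w^3\lambda(1+\kappa)\mu$ for $h$ with values in $[\zeta,1+\zeta]$, where $\mu=\E h(S_m)$. In that case all entries of all $v_t$ lie in $[\zeta,1+\zeta]$.

Fix $t$. Let $a_1\le\dots\le a_w$ be the entries of $v_{t-1}$, and $b_1\le\dots\le b_w$ those of $v_t$. Order the rows and columns of $T=T_t$ to match. Put $A_l=\sum_{i\le l}a_i$, $B_l=\sum_{i\le l}b_i$ and $d_{t,l}=\ln(A_l/B_l)$. Then $|d_{t,l}|\le\lambda$, and $\sum_td_{t,l}\le\lambda$ by telescoping.

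We first show that $d_{t,l}$ is nearly nonnegative. The numbers $\omega_j=\sum_{i\le l}T_{ij}$ lie in $[0,1+\kappa_t]$ and sum to $l$. Therefore
\[
A_l-lb_l=\sum_j\omega_j(b_j-b_l)\ge(1+\kappa_t)(B_l-lb_l).
\]
Since $b_l\le B_l$, this gives $A_l\ge(1-w\kappa_t)B_l$. If $w\kappa_t\le1/2$, then $d_{t,l}\ge-2w\kappa_t$. Otherwise we use $d_{t,l}\ge-\lambda$. In both cases $d_{t,l}\ge-2w\lambda\kappa_t$, and so
\begin{equation}\label{eq:pot}
\sum_td_{t,l}^+\le\lambda+2w\lambda\kappa.
\end{equation}

Next, fix a row $i_0$. Put $a=a_{i_0}$ and $\Delta=\sum_jT_{i_0j}(a-b_j)^+$. As $\sum_jT_{i_0j}b_j=a$, the expected absolute increment from state $i_0$ is $2\Delta$. Applying Jensen's inequality to the other rows gives
\[
\Delta+\sum_i(a-a_i)^+\le\sum_{i,j}T_{ij}(a-b_j)^+\le\sum_j(a-b_j)^++w\kappa_ta.
\]
Let $l$ be the number of $j$ with $b_j<a$. If $l=0$ then $\Delta=0$. Otherwise put $z=\sum_{i\le l}\min(a_i,a)$, so that $z\le A_l$ and $z\le wa$. Keeping only the terms $i\le l$ on the left, we get
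\[
\Delta-w\kappa_ta\le z-B_l\le z\ln(z/B_l)\le wa\,d_{t,l}^+.
\]
Thus $\Delta\le wa(\kappa_t+\sum_ld_{t,l}^+)$ for every row. The mean of $a=v_{t-1}(S_{t-1})$ is $\mu$. Summing over $t$ and using \eqref{eq:pot}, the total is at most
\[
2w\mu\big(\kappa+w\lambda+2w^2\lambda\kappa\big)\le6w^3\lambda(1+\kappa)\mu.\qedhere
\]
\end{proof}

\subsection{Inductive Lemma}

\begin{lemma}\label{lem:rank}
Let $\bar m\ge1$, $\theta\in(0,1]$ and $L=1+\ln(\bar m^2/\theta)$. If $\Phi$ is $\{0,1\}$-valued, has $m\le\bar m$ arguments and has cut rank at most $r$, then
\[
\len(\Phi)\le K_r(\E\Phi+\theta),\qquad K_r=2\,(60\cdot16^rL^2)^r.
\]
\end{lemma}

\begin{proof}
We induct on $r$. If $r=0$, then $\Phi=0$ or $m\le1$, and $\len(\Phi)\le2\E\Phi$. Let $r\ge1$ and $w=2^r$.

\emph{States.} For $0\le t\le m$, the states at time $t$ are the distinct functions $\Phi(x_1,\dots,x_t,\cdot)$. They span a space $U_t$ of dimension at most $r$. A vector in $U_t$ is determined by a fixed set of at most $r$ coordinates, so there are at most $w$ states. Substituting a value $x$ for $\xi_t$ defines a linear map $U_{t-1}\to U_t$ that takes states to states. Call $x$ \emph{singular} if this map has rank less than $r$, and let $\sigma_t$ be the probability that $\xi_t$ is singular. For nonsingular $x$ the map is injective.

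Add unreachable states so that there are exactly $w$ at each time. Extend the nonsingular maps to bijections, and the singular maps arbitrarily. The state $S_t=\Phi(\xi_1,\dots,\xi_t,\cdot)$ is then a Markov chain whose $t$-th transition matrix has column sums at most $1+(w-1)\sigma_t$.

\emph{Blocks.} Split $1,\dots,m$ into consecutive blocks, closing a block as soon as its sum of $\sigma_t$ reaches $L$. Every block has sum at most $L+1$, and all but the last have sum at least $L$. Fix a parity, and call the blocks of that parity \emph{free}. Let $\rho$ consist of the variables in the other blocks, and put $M_t^\rho=\E[\Phi\mid\rho,\xi_1,\dots,\xi_t]$. For $t$ in a free block, independence gives
\[
M_t-M_{t-1}=\E[M^\rho_t-M^\rho_{t-1}\mid\xi_1,\dots,\xi_t],
\]
and hence $\E|M_t-M_{t-1}|\le\E|M_t^\rho-M_{t-1}^\rho|$.

\emph{Within a block.} Let $\{a+1,\dots,b\}$ be free, and condition on $\rho,\xi_1,\dots,\xi_a$. This does not change the transition matrices inside the block. We have $M_b^\rho-M_a^\rho=h(S_b)$ for a function $h$ with $|h|\le1$. Apply Lemma~\ref{lem:chain} to the block, with $\zeta=\theta/\bar m$, $\lambda=L$ and $1+\kappa\le2wL$. After averaging, we obtain
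\begin{equation}\label{eq:block}
\sum_{t=a+1}^b\E|M_t-M_{t-1}|\le12w^4L^2\big(\E|M_b^\rho-M_a^\rho|+2\theta/\bar m\big).
\end{equation}

\emph{Across blocks.} Let $\Psi_\rho$ be $\Phi$ with $\rho$ fixed and with each free block regarded as one argument. The sum of $\E|M_b^\rho-M_a^\rho|$ over the free blocks is $\E_\rho\len(\Psi_\rho)$.

Suppose that each fixed block lying between two free blocks contains a singular value. The rows of $\Psi_\rho$ at the corresponding cut lie in a linear image of the range of a singular map. So $\Psi_\rho$ has cut rank at most $r-1$. Each such block lacks a singular value with probability $\prod_t(1-\sigma_t)\le e^{-L}$. The supposition thus fails with probability at most $\bar me^{-L}\le\theta/\bar m$, and in that event $\len(\Psi_\rho)\le\bar m$. By induction,
\[
\E_\rho\len(\Psi_\rho)\le K_{r-1}(\E\Phi+\theta)+\theta .
\]
Sum \eqref{eq:block} over the free blocks and over both parities. Since $K_{r-1}\ge2$,
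\[
\len(\Phi)\le24w^4L^2(K_{r-1}+3)(\E\Phi+\theta)\le60\cdot16^rL^2K_{r-1}(\E\Phi+\theta)\le K_r(\E\Phi+\theta).\qedhere
\]
\end{proof}

\subsection{A Moment Inequality}

The next lemma removes the explicit dependence on the number of arguments. For $r\ge1$, put $C_r=4(960r^2\,16^r)^r$.

\begin{lemma}\label{lem:moment}
Let $\Phi$ be $\{0,1\}$-valued with mean $P$ and cut rank at most $r$, where $r\ge1$. For every real $k\ge2$ and all real functions $\ell_j=\ell_j(\xi_j)$,
\[
\sum_j|\Cov(\Phi,\ell_j)|\le24C_r(2k)^{2r}\Big(\sum_j\E|\ell_j|^k\Big)^{1/k}P^{1-1/k}.
\]
\end{lemma}

\begin{proof}
Put $\beta=1/(2k)$ and $H=C_r(2k)^{2r}$. If $P>0$ and $m\ge1$, apply Lemma~\ref{lem:rank} with $\bar m=m$ and $\theta=P$. With $y=\ln(m/P)\ge0$, we have $L\le1+2y\le(4r/\beta)e^{\beta y/(2r)}$. Therefore
\begin{equation}\label{eq:power}
\len(\Phi)\le Hm^\beta P^{1-\beta}.
\end{equation}
This also holds if $P=0$ or $m=0$, and it holds for every product distribution.

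\emph{Rare events.} Let $E_j$ be an event determined by $\xi_j$, with probability $\pi_j$, and let $\pi=\sum_j\pi_j$. We claim that
\begin{equation}\label{eq:rare}
\sum_j|\Cov(\Phi,\one_{E_j})|\le\min\big(\pi,\;4H\pi^\beta P^{1-\beta}\big).
\end{equation}
The first bound is immediate. For the second we may assume $\pi_j\le1/2$, because complementing a more likely event preserves the left side and decreases $\pi$.

Sample $\xi_j$ in two stages. First, declare $j$ \emph{active} with probability $2\pi_j$. If $j$ is inactive, draw $\xi_j$ conditioned on $E_j^c$. If it is active, let a fair coin decide whether to condition on $E_j$ or on $E_j^c$. This gives $\xi_j$ its correct law. Let $\rho$ record the active set and the values of the inactive variables. Given $\rho$, the active variables are independent. Let $A$ be their number and let $P_\rho=\E[\Phi\mid\rho]$.

For $\pi_j>0$, write $\Delta_j=\E[\Phi\mid E_j]-\E[\Phi\mid E_j^c]$. Then
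\[
\Cov(\Phi,\one_{E_j})=\pi_j(1-\pi_j)\Delta_j,\qquad
\E\big[\one_{\{j\text{ active}\}}\Cov(\Phi,\one_{E_j}\mid\rho)\big]=2\pi_j\cdot\frac{\Delta_j}{4}.
\]
Apply \eqref{eq:cov} and \eqref{eq:power} given $\rho$, and then H\"older's inequality:
\[
\sum_j|\Cov(\Phi,\one_{E_j})|\le2H\,\E\big[A^\beta P_\rho^{1-\beta}\big]\le2H(2\pi)^\beta P^{1-\beta}.
\]
This proves \eqref{eq:rare}.

\emph{Integration.} Let $I=\sum_j\E|\ell_j|^k$. We may assume $I,P>0$. Put $u_0=(I/P)^{1/k}$. By Markov's inequality, the events $\{\ell_j>u\}$ have probabilities summing to at most $P(u_0/u)^k$. Write $\ell_j^+=\int_0^\infty\one_{\{\ell_j>u\}}\,du$. Using the second bound of \eqref{eq:rare} below $u_0$ and the first above it,
\[
\sum_j|\Cov(\Phi,\ell_j^+)|\le\int_0^{u_0}4HP\Big(\frac{u_0}{u}\Big)^{1/2}du+\int_{u_0}^\infty P\Big(\frac{u_0}{u}\Big)^kdu\le(8H+1)Pu_0 .
\]
The same holds for $\ell_j^-$. The two bounds add up to at most $24HPu_0$.
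\end{proof}

\subsection{Composition of Kernels}

Consider a kernel $q$ with positive entries that depend differentiably on a real parameter. Denote the derivative by a dot, and define
\[
J(q)=\max_{x,y}\frac{|\dot q(y\mid x)|^k}{q(y\mid x)^{k-1}}.
\]
A composition of positive kernels is positive.

\begin{lemma}\label{lem:compose}
Let $B_1,\dots,B_m$ be the children of a node in a $D$-layout. Let $q_1,\dots,q_m$ be positive differentiable kernels on them, with composition $q$. For $k\ge2$,
\[
J(q)\le K^k\sum_jJ(q_j),\qquad K=192\,C_{2D}\,D^4\,2^{D^2}(2k)^{4D}.
\]
\end{lemma}

\begin{proof}
We use response functions, as in \cite{BP}. Sample a value independently from each row of each factor $c_i$ in the factorization \eqref{eq:chain} of $q_j$. Reading off the outputs in order defines a map $\xi_j$ from input instantiations to output instantiations of $B_j$. Under this map each output depends only on earlier inputs, and $\xi_j(x)$ has law $q_j(\cdot\mid x)$. Let $\mu_j$ be the law of $\xi_j$, and take $\xi_1,\dots,\xi_m$ independent. The graph of $\xi_j$ is a set of entries of the kernel, so $\xi_j$ has at most $2^{2D^2}$ possible values.

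\emph{Moments.} Let $\ell_j=\dot\mu_j/\mu_j$ and $J_j=J(q_j)$. Fix a possible map $\xi$. Say that $\xi$ \emph{visits} a row of some $c_i$ if that row is read in evaluating $\xi(x)$ for some $x$. The number of visited rows is at most the number of input instantiations times the number of outputs, which is at most $2D^2$. The event $\xi_j=\xi$ occurs exactly when every visited row takes the value that $\xi$ prescribes. So $\mu_j(\xi)$ is a product with one factor $\alpha/\alpha'$ for each visited row, where
\[
\alpha=q_j(\xi(x)_{\le i}\mid x),\qquad\alpha'=q_j(\xi(x)_{<i}\mid x)
\]
for suitable $x$ and $i$. Both are probabilities of events implied by $\xi_j=\xi$, so both are at least $\mu_j(\xi)$. Moreover, $\alpha$ is a sum of at most $2D^2$ entries of $q_j$, each at most $\alpha$. Hence
\[
\frac{|\dot\alpha|}{\alpha}\le2D^2\Big(\frac{J_j}{\alpha}\Big)^{1/k}\le2D^2\Big(\frac{J_j}{\mu_j(\xi)}\Big)^{1/k},
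\]
and likewise for $\alpha'$. Adding logarithmic derivatives gives $|\ell_j(\xi)|\le8D^4(J_j/\mu_j(\xi))^{1/k}$. Therefore
\begin{equation}\label{eq:score}
\E|\ell_j|^k\le2^{2D^2}(8D^4)^kJ_j.
\end{equation}

\emph{Rank.} Fix an entry $(x,y)$ of $q$, and set the inputs of the parent node to $x$. For each $j$, impose the equation that the outputs of $B_j$ equal $\xi_j$ applied to its inputs. This system has exactly one solution, found in the order $\prec$. Let $\Phi(\xi_1,\dots,\xi_m)\in\{0,1\}$ indicate that the solution gives the parent node the outputs $y$. Then
\[
\Phi=\sum_{a}\prod_{j=1}^m\one_{\{a\text{ satisfies the equation of }B_j\}},
\]
where $a$ ranges over the instantiations of all outputs of the children that are consistent with $y$. Taking expectations shows that $\E\Phi=q(y\mid x)$.

For a cut $t$, group the terms by the values of the shared variables in (L2) and by the conjunction of the first $t$ flags. There are at most $2D$ groups. Within a group, no remaining variable or constraint involves both sides of the cut. So the sum over a group is a function of $\xi_1,\dots,\xi_t$ times a function of $\xi_{t+1},\dots,\xi_m$. Thus $\Phi$ has cut rank at most $2D$.

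\emph{Conclusion.} The function $\Phi$ does not depend on the parameter. By positivity, neither do the supports of the $\mu_j$, and $\E\ell_j=0$. Hence $\dot q(y\mid x)=\sum_j\Cov(\Phi,\ell_j)$. Lemma~\ref{lem:moment} with $r=2D$, together with \eqref{eq:score} and $k\ge2$, gives
\[
|\dot q(y\mid x)|\le K\Big(\sum_jJ_j\Big)^{1/k}q(y\mid x)^{1-1/k}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Let a leaf $B$ have $\nu_B\le2D^2$ output instantiations. Define
\[
q_B^0=\frac{q_B+\tau}{1+\nu_B\tau},\qquad q_B^1=\frac{q'_B+\tau}{1+\nu_B\tau},\qquad q_B^u=(1-u)q_B^0+uq_B^1\quad(0\le u\le1).
\]
The first two are mixtures of $q_B$ and of $q'_B$ with the uniform kernel, which has weight at most $2D^2\tau$. So every $q_B^u$ is a positive kernel. Let $P(u)$ be the value of $(q_B^u)$. There are at most $n$ leaves, and the value is multilinear and lies in $[0,1]$ for all choices of kernels. Hence
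\begin{equation}\label{eq:smooth}
|P(0)-P|\le2nD^2\tau,\qquad|P(1)-P'|\le2nD^2\tau.
\end{equation}

Take $k=2+\ln(n/\delta)/s$. By closeness, $|\dot q_B^u|\le\eta q_B^u$ in every entry, so $J(q_B^u)\le\eta^k$. Applying Lemma~\ref{lem:compose} from the leaves upwards gives $J\le K^{ks}n\eta^k$ at the root. Therefore
\[
|\dot P(u)|\le K^s\eta\,n^{1/k}P(u)^{1-1/k}\le K^s\eta\,(n/\delta)^{1/k}\big(P(u)+\delta\big)\le(eK)^s\eta\,\big(P(u)+\delta\big).
\]
Since $C_{2D}=2^{O(D^2)}$, we have $eK\le(2^Dk)^{c_0D}$ for an absolute constant $c_0$. With this constant in \eqref{eq:gamma}, $(eK)^s\le\Gamma$. So $\ln(P(u)+\delta)$ changes by at most $\Gamma\eta$ on $[0,1]$. The function $z\mapsto\ln(z+\delta)$ is $1/\delta$-Lipschitz for $z\ge0$, so the errors in \eqref{eq:smooth} add at most $4nD^2\tau/\delta$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Correctness.} When depth $h$ is processed, all nodes of depth $h+1$ are leaves. Each node has at most $n$ children, so only one remains after $\lceil\log_2n\rceil$ rounds. Throughout, the current tree is a $D$-layout of height at most $s$. Every stored kernel is induced by an intervention on its fragment. Thus $B_L=p_f(\ev)\le\introb$.

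Let $P_i$ be the largest value obtainable after $i$ rounds by choosing one kernel from the list of each leaf. Then $P_0=\introb$ and $P_R=B_L$. Forming all pairwise compositions does not change this maximum. Consider a best choice just before the pruning in round $i$. Replace each of its discarded kernels by the retained kernel with the same signature. Theorem~\ref{thm:sens}, applied to all leaves at once, gives
\[
\ln(P_{i-1}+\delta)-\ln(P_i+\delta)\le\Gamma\eta+\frac{4nD^2\tau}{\delta}\le\frac{\varepsilon}{2R}.
\]
Summing over the $R$ rounds,
\[
\introb+\delta\le e^{\varepsilon/2}(B_L+\delta)\le(1+\varepsilon)(B_L+\delta),
\]
which says that $\introb\le B_U$.

\paragraph{Running time.} From \eqref{eq:gamma} we have $2^D\le\Gamma$, $s\le\Gamma$ and $\ln(n/\delta)\le\Gamma^2$. So $R$, $1/\eta$ and $\log(1/\tau)$ are all $(\Gamma/\varepsilon)^{O(1)}$. An entry has $O(\eta^{-1}\log(1/\tau))$ possible records, and a kernel has at most $2D^2$ entries. Hence every pruned list has length $(\Gamma/\varepsilon)^{O(D^2)}$. A variable with $a$ values and $b$ parent instantiations has $a^b\le2^{ab}\le2^D$ deterministic CPTs, so the initial lists obey the same bound.

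There are $n-1$ merges. Each composes all pairs from two lists, at $D^{O(1)}$ operations per pair, and then computes and sorts the signatures. The total is $n(\Gamma/\varepsilon)^{O(D^2)}$ operations.

Store the entries of $q_B^f$ as integers over the product of all denominators in the fixed CPTs of $B$. Their length is linear in the total description length of the variables of $B$. The fragments merged in one round are disjoint. Fast integer arithmetic therefore gives the stated bound on bit operations.

Finally, fix $D$ and let $\delta\ge n^{-O(1)}$. Then
\[
\ln\Gamma=O\Big(s\ln\Big(2+\frac{\ln n}{s}\Big)\Big).
\]
This is $O(\log\log n)$ for $s=O(1)$. It is $o(\log n)$ for $s=o(\log n)$, because $z\ln(2+1/z)\to0$ as $z\to0$. It is $O(\log n)$ in all cases, because $s=O(\log n)$. These give (a), (b) and (c). \qed

\end{document}
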